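# On Sharp Error Bounds Determined by Immobility Orders for SIP Problems with One-Dimensional Index Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear Semi-Infinite Programming (SIP) problems with smooth data whose index set is a finite union of compact intervals. No constraint qualification is imposed. We assume only that, at some feasible point, the constraint function has no zero of infinite order. A finite rule assigns two integers $N$ and $M$ to the immobile indices and their immobility orders. We prove that, on bounded sets, a point which violates the constraints by at most $\varepsilon$ on a grid of mesh $h$ lies within $O(\varepsilon^{1/N}+h^{1/M})$ of the feasible set. For every collection of orders, both exponents are the best possible in this class of problems.

One interior immobile index of order $q$ gives $N=q+1$, whereas two such indices make $N$ exponential in $q$. Applied to the optimal set, the theorem gives the sharp worst-case growth order of a linear objective and the sharp worst-case convergence rate of discretized solutions. We also find the sharp exponent of $\varepsilon$ when the constraints are convex polynomials in the decision variable and the immobile indices are interior.

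**Keywords:** Semi-Infinite Programming, immobile index, immobility order, Hölder error bound, discretization, constraint qualification, Newton polygon.

## 1 Introduction

In a SIP problem, finitely many variables are subject to a continuum of constraints $f(x,t)\le0$, $t\in T$. Such problems arise in approximation, control and engineering design (Hettich and Kortanek, 1993). A numerical method usually checks the constraints on a grid and up to a tolerance. This leads to three questions:

1) how far from the feasible set can an almost feasible point be;

2) how fast do the discretized problems converge;

3) how far from the optimal set can an almost optimal point be?

The classical answers require a Constraint Qualification (CQ). Under the Slater condition, the distance in 1) is at most proportional to the violation on bounded sets (Robinson, 1975). The rates in (Still, 2001) and (Shapiro, 2009) assume a CQ and, for solutions, take the growth order of the objective as given. Hölder stability with a prescribed exponent is characterized under the Slater condition in (Kruger, López, Yang and Zhu, 2019). Error bounds under other hypotheses are studied in (Gugat, 2000).

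Without a CQ, explicit exponents have mainly two origins. The first is facial reduction (Borwein and Wolkowicz, 1981), where each reduction step typically halves the exponent. See (Wang and Pang, 1994) for convex quadratic systems, (Sturm, 2000) for semidefinite systems, and (Lindstrom, Lourenço and Pong, 2021) and the preprint arXiv:2612.36997 for later developments. The second is the effective Łojasiewicz inequality. It requires polynomial data and gives exponents that deteriorate with the number of variables (Li, Mordukhovich, Nghia and Pham, 2018).

Kostyukova, Tchemisova and Yermalinskaya (2008) described the failure of the Slater condition by *immobile indices* and their *immobility orders*. They gave a finite algorithm (the DIO algorithm) that computes these data, and used them in a CQ-free optimality criterion. They also suggested, without giving results, that the same data should be useful for distance estimates and stability.

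In the present paper we determine exactly which exponents the immobility orders guarantee. For linear problems with a one-dimensional index set and finite orders, we prove the estimate

$$\operatorname{dist}(x,X)\le C\big(\varepsilon^{1/N}+h^{1/M}\big)$$

on bounded sets. Here $X$ is the feasible set, $\varepsilon$ is the tolerance and $h$ is the mesh. The integers $N,M$ depend only on the orders and on which immobile indices are end points of $T$. For every choice of these data, each exponent is attained by some problem. We know of no earlier result of this kind.

One might expect each interior immobile index of order $q$ to contribute a factor $q+1$ to $N$. This is true for a single index and false for two. An error can pass back and forth between two immobile indices, growing at each passage, so that $N$ becomes exponential in the orders.

Section 2 contains the definitions. In Section 3 we define $N$ and $M$, prove the estimate (Theorem 3.5) and its sharpness (Theorem 3.6), and determine how fast $N$ grows. Section 4 treats optimal solutions and convex polynomial constraints. Section 5 discusses the scope of the results.

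## 2 Immobility orders and approximate feasibility

Consider the problem

$$c(x)\longrightarrow\min,\qquad \text{s.t. } x\in P,\quad f(x,t)\le0\ \ \forall t\in T. \tag{2.1}$$

Here $P\subset\mathbb R^n$ is a polyhedron and $T\subset\mathbb R$ is a finite union of disjoint nondegenerate compact intervals. Thus several semi-infinite constraints are allowed. The function $c$ is convex, and $f$ is of class $C^\infty$ and convex in $x$. We call the problem *linear* if $c$ and $f$ are affine in $x$. Let $X$ be the feasible set, and let $\varphi=-f$ be the slack.

**Assumption 1.** There is $\bar x\in X$ such that $\varphi(\bar x,\cdot)$ has no zero of infinite order.

This is the assumption of (Kostyukova et al., 2008), and it is in force throughout. The next definition is equivalent to theirs.

**Definition 2.1.** The *multiplicity* $r(t)$ of $t\in T$ is the least order of vanishing at $t$ of the functions $\varphi(x,\cdot)$, $x\in X$. The index $t$ is *immobile* if $r(t)\ge1$, and $q(t)=r(t)-1$ is its *immobility order*.

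Fix $\tilde x$ in the relative interior of $X$ and put $w=\varphi(\tilde x,\cdot)$. For each $x\in X$ we can write $\tilde x=\theta x+(1-\theta)z$ with $z\in X$ and $0<\theta<1$. Hence $w\ge\theta\varphi(x,\cdot)\ge0$. It follows that $w$ vanishes at each $t$ to order exactly $r(t)$.

By Assumption 1, there are finitely many immobile indices $t_1,\dots,t_p$, and their multiplicities $r_i=q(t_i)+1$ are finite. If $t_i$ is interior to $T$, then $r_i$ is even. Put $R=r_1+\dots+r_p$.

Near $t_i$ we use the coordinate $\tau=t-t_i$, except at a right end point, where $\tau=t_i-t$. Let $U_i$ be given by $|\tau|\le\tau_0$ for an interior index and by $0\le\tau\le\tau_0$ for an end point. We choose $\tau_0\le1$ so that the sets $U_i$ are disjoint and lie in $T$. On $U_i$,

$$\varphi(x,t)=\sum_{s<r_i}a_{is}(x)\tau^s+\tau^{r_i}G_i(x,\tau), \tag{2.2}$$

where $G_i$ is smooth. Put $a_{ir_i}(x)=G_i(x,0)$. The coefficients $a_{is}$, $s<r_i$, vanish on $X$, and $w/\tau^{r_i}$ is bounded below on $U_i$ by a positive constant.

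An integer $s\ge0$ is called *admissible* for $i$ if $s$ is even or $t_i$ is an end point. For such $s$ we have $\tau^s\ge0$ on $U_i$.

**Definition 2.2.** A set $S\subset T$ is an *$h$-net* if every point of $T$ is within distance $h$ of a point of $S$. A point $x\in P$ is *$(\varepsilon,h)$-feasible* if $f(x,\cdot)\le\varepsilon$ on some $h$-net. For $h=0$ this means $f(x,\cdot)\le\varepsilon$ on $T$.

We shall use the correction of (Robinson, 1975) with the weight $w$. Let $x'\in P$, $\theta\ge0$, and $\varphi(x',\cdot)\ge-\theta w$ on $T$. Then

$$x''=\frac{x'+\theta\tilde x}{1+\theta}\in X,\qquad\text{since}\quad \varphi(x'',\cdot)\ge\frac{\varphi(x',\cdot)+\theta w}{1+\theta}\ge0. \tag{2.3}$$

Two classical results are also needed.

- (Hoffman, 1952). The distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the largest violation.
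- (Fan, Glicksberg and Hoffman, 1957). If finitely many real convex functions on a convex set are nowhere all negative, then some convex combination of them is nonnegative on that set.

**Remark 2.1.** If $p=0$, then $w>0$ on $T$. In this case (2.3) gives $\operatorname{dist}(x,X)\le C(\varepsilon+h)$ for the $(\varepsilon,h)$-feasible points of a bounded set, and we put $N=M=1$. In the proofs below, $p\ge1$.

## 3 The exponents of the error bound

### 3.1 Description of the exponents

Take $p+1$ piles with contents $g_0,g_1,\dots,g_p$, all initially equal to $1$.

A *move* $(i,\ell)$ consists of an index $i\in\{1,\dots,p\}$ and a positive integer $\ell$ admissible for $i$. The move adds $(\ell-1)g_i$ to every other pile, including pile $0$, and empties pile $i$:

$$g_k:=g_k+(\ell-1)g_i\quad(k\ne i),\qquad g_i:=0. \tag{3.1}$$

It *charges* $\ell$ to the index $i$. There is one exception: if the very first move is made at an end point, it charges only $\ell-1$. A *play* is a finite, possibly empty, sequence of moves in which the total charge of each $i$ is at most $r_i$.

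**Definition 3.1.** $N$ is the largest value of $g_0$ after a play. $M$ is the largest value of $g_i$ after a play, taken over those $i\ge1$ whose total charge is less than $r_i$.

There are finitely many plays. By (3.1), at every moment

$$g_i=g_0-v_i, \tag{3.2}$$

where $v_i$ is the value of $g_0$ just after the latest move at $i$, and $v_i=0$ if there has been none. In particular, $g_i\le g_0$.

### 3.2 Justification of the error bound

Lemmas 3.1–3.3 and the first part of Lemma 3.4 do not require linearity.

Fix a bounded set $B\subset\mathbb R^n$ and an $(\varepsilon,h)$-feasible point $x\in B$. The letters $C$ and $\gamma$ denote positive constants that depend only on the problem and on $B$. They may change from line to line. After multiplying $f$ by a positive constant, we may assume that $|a_{is}|\le1$ on $B$ for $s\le r_i$.

Let $0<\varepsilon\le1$ and $0<h\le h_0$. Here $h_0\le\tau_0/4$ is a small constant, less than the gaps between the intervals of $T$. Write $a_{is}=a_{is}(x)$, and for admissible $s<r_i$ put

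$$b_{i0}=\max\{a_{i0},\varepsilon\},\qquad b_{is}=\max\{a_{is},0\}\quad(s>0).$$

Maxima involving $b_{is}$ are always taken over admissible $s$.

**Lemma 3.1.** *For $1\le\sigma\le r_i+1$ and $h\le\rho\le1$,*

$$\max_{s<\sigma}|a_{is}|\rho^s\le C\max\big\{\varepsilon,\ \rho^\sigma,\ a_{is}\rho^s\ (s<\sigma \text{ admissible})\big\}.$$

*Proof.* Denote the two maxima by $A$ and $E$. Consider $Q(u)=\sum_{s<\sigma}a_{is}\rho^su^s$ on $[-1,1]$, or on $[0,1]$ if $t_i$ is an end point.

Suppose first that $Kh\le\rho\le\tau_0/2$, where $K\ge1$. Each $u$ is within $1/K$ of some $u'$ such that $\tau=\rho u'$ belongs to the net. Taylor's formula gives $Q(u')\ge-\varepsilon-C\rho^\sigma$. Hence $Q(u)\ge-C(E+A/K)$.

On the other hand, $Q(u)\le\sigma E$ at an end point, and $Q(u)+Q(-u)\le2\sigma E$ at an interior index. In both cases $\max|Q|\le C(E+A/K)$. All norms on polynomials of degree less than $\sigma$ are equivalent, so $A\le C(E+A/K)$ with $C$ independent of $K$. For a large fixed $K$ we obtain $A\le CE$.

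Take $h_0\le\tau_0/(2K)$. Every $\rho\in[h,1]$ is then within a fixed factor of a number in $[Kh,\tau_0/2]$. Such a change of $\rho$ alters $A$ and $E$ by bounded factors. □

Put $\beta_i=1$ for an interior index. For an end point put

$$\beta_i=\max\Big\{a_{ir_i},\ h,\ \max_{s<r_i}b_{is}^{1/(r_i+1-s)}\Big\}.$$

Define the radii

$$\rho_i=\max_{s<r_i}(b_{is}/\beta_i)^{1/(r_i-s)},\qquad \rho_*=\max_i\rho_i.$$

Then $0<\rho_i\le\beta_i\le1$. Let $\beta=1$ or $\beta=\beta_i$. Lemma 3.1, with $\sigma=r_i$ or $\sigma=r_i+1$ respectively, gives

$$\max_{s<r_i}|a_{is}|\rho^s\le C\max\Big\{\beta\rho^{r_i},\ \max_{s<r_i}b_{is}\rho^s\Big\},\qquad h\le\rho\le\beta. \tag{3.3}$$

In particular, for $\rho=\max\{\rho_i,h\}$,

$$|a_{is}|\le C\beta_i\rho^{r_i-s}\quad(s<r_i),\qquad \varepsilon\le\beta_i\rho^{r_i}. \tag{3.4}$$

**Lemma 3.2.** *Let $\rho=\max\{\rho_i,h\}$. Then $G_i(x,\tau)\ge-C\rho$ on the part of $U_i$ where $|\tau|\le\tau_0/4$.*

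*Proof.* We omit the index $i$ and the argument $x$.

1) Let the index be interior, and put $H(\tau)=\tau^2G(\tau)+a_{r-1}\tau$. At a point of the net with $|\tau|\ge\rho$, divide the inequality $\varphi\ge-\varepsilon$ by $\tau^{r-2}$. By (3.4), we get $H\ge-C\rho^2$. For $|\tau|\le\rho$ the same bound follows from $|a_{r-1}|\le C\rho$.

Each $\tau$ with $|\tau|\le\tau_0/2$ lies between two points of the net that are at most $4h$ apart. Since $H''$ is bounded and $h\le\rho$,

$$H(\tau)\ge-C_1\rho^2,\qquad|\tau|\le\tau_0/2.$$

Fix $\tau_1$ with $|\tau_1|\le\tau_0/4$ and set

$$\widehat G(\tau)=G(\tau_1)+G'(\tau_1)(\tau-\tau_1)+C_2(\tau-\tau_1)^2.$$

For a large constant $C_2$, we have $\widehat G\ge G$ when $|\tau|\le\tau_0/2$, and $\widehat G\ge2/\tau_0$ for all other real $\tau$. Therefore the quartic $\tau^2\widehat G(\tau)+a_{r-1}\tau+C_1\rho^2$ is nonnegative on $\mathbb R$.

This quartic can be written as $|z_0+z_1\tau+z_2\tau^2|^2$ with complex $z_k$, where $|z_0|^2=C_1\rho^2$ and $|z_2|^2=C_2$. Comparison of the terms of degree at least two gives

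$$\widehat G(\tau)=|z_1+z_2\tau|^2+2\operatorname{Re}(\bar z_0z_2)\ge-C\rho.$$

It remains to put $\tau=\tau_1$.

2) Let the index be an end point. Take a constant $\Lambda\ge2/\tau_0$ that bounds $|G'|$. At a point of the net with $\tau\ge\beta/\Lambda$, relations (2.2), (3.4) and $\rho\le\beta$ give

$$G(\tau)\ge-C\beta\sum_{k=1}^r(\rho/\tau)^k\ge-C\rho.$$

Since $G$ is Lipschitz and $h\le\rho$, this bound extends to all of $[\beta/\Lambda,\tau_0/2]$.

Now let $\tau\le\beta/\Lambda$. If $\beta=a_r$, then $G(\tau)\ge a_r-\beta=0$. Otherwise the definitions of $\beta$ and $\rho$ give $\beta=\rho$, and $G(\tau)\ge G(\beta/\Lambda)-\beta\ge-C\rho$. □

**Lemma 3.3.** *Let $x'\in P$ satisfy $a_{is}(x')=0$ for all $i$ and all $s<r_i$. Then*

$$\operatorname{dist}(x,X)\le C\big(\|x-x'\|+\rho_*+h\big).$$

*Proof.* Let $\eta$ be the sum in parentheses. We may assume $\eta\le1$. On the neighborhoods in Lemma 3.2,

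$$\varphi(x',t)=\tau^{r_i}G_i(x',\tau)\ge-C\eta\,w(t).$$

Outside these neighborhoods, $w\ge\gamma$ and $\varphi(x,t)\ge-\varepsilon-Ch$. Since $\varepsilon\le\rho_*$, the inequality $\varphi(x',t)\ge-C\eta\,w(t)$ holds there too. Apply (2.3) with $\theta=C\eta$. □

The next lemma describes how different immobile indices interact.

**Lemma 3.4.** *Let $\sigma_i\le r_i$ be admissible, $i=1,\dots,p$, and suppose that $J=\{i:\sigma_i<r_i\}$ is nonempty. Then no $x'\in P$ satisfies*

$$a_{js}(x')=0\quad(1\le j\le p,\ s<\sigma_j),\qquad a_{i\sigma_i}(x')>0\quad(i\in J). \tag{3.5}$$

*If the problem is linear, then*

$$\min_{i\in J}a_{i\sigma_i}\le C\max\{|a_{js}|:\ 1\le j\le p,\ s<\sigma_j\}, \tag{3.6}$$

*where an empty maximum is zero.*

*Proof.* Suppose (3.5) holds. Then $\varphi(x',\cdot)\ge0$ near $t_i$ for $i\in J$, and $\varphi(x',\cdot)=O(\tau^{r_i})$ near the other immobile indices. So $\varphi(x',\cdot)\ge-\theta w$ on $T$ for some $\theta\ge0$. For $i\in J$, the slack of the feasible point $x''$ in (2.3) is at least a positive multiple of $\tau^{\sigma_i}$ near $t_i$. This contradicts $\sigma_i<r_i$.

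In the linear case the equations in (3.5) are linear, and $\tilde x$ satisfies them. Hoffman's lemma gives a solution $x'\in P$ of these equations whose distance from $x$ is at most the right side of (3.6). By the first part, $a_{i\sigma_i}(x')\le0$ for some $i\in J$. This yields (3.6). □

**Theorem 3.5.** *Let problem (2.1) be linear and satisfy Assumption 1. For every bounded set $B$ there is $C$ such that*

$$\operatorname{dist}(x,X)\le C\big(\varepsilon^{1/N}+h^{1/M}\big)$$

*for all $\varepsilon,h\ge0$ and all $(\varepsilon,h)$-feasible $x\in B$.*

*Proof.* The estimate is trivial if $\varepsilon>1$ or $h>h_0$. The cases $\varepsilon=0$ and $h=0$ follow by passing to the limit. So we may use the notation above.

By (3.4) and Hoffman's lemma, the point $x'$ in Lemma 3.3 can be chosen within $C(\rho_*+h)$ of $x$. Thus $\operatorname{dist}(x,X)\le C(\rho_*+h)$. It suffices to prove, for $\rho_*>h$, that

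$$\varepsilon\ge\gamma\rho_*^N\qquad\text{or}\qquad h\ge\gamma\rho_*^M. \tag{3.7}$$

1) *Dominant terms.* Choose $i_1$ with $\rho_{i_1}=\rho_*$. Put $b_{ir_i}=\beta_i$ for $i=i_1$, and $b_{ir_i}=1$ for all other $i$. Let

$$\Phi_i(\rho)=\max_{s\le r_i}b_{is}\rho^s.$$

Call an admissible $\sigma\le r_i$ *dominant* for $i$ if $b_{i\sigma}\rho^\sigma=\Phi_i(\rho)$ for some $\rho\in[h,b_{ir_i}]$. In that case $b_{i\sigma}>0$. The choice $\rho=b_{ir_i}$ shows that $r_i$ is dominant.

For a dominant $\sigma>0$ define

$$\kappa_i(\sigma)=\max_{s<\sigma}(b_{is}/b_{i\sigma})^{1/(\sigma-s)}>0. \tag{3.8}$$

If the term of degree $\sigma$ attains $\Phi_i$ at $\rho$, then $\kappa_i(\sigma)\le\rho$, and this term attains $\Phi_i$ on all of $[\kappa_i(\sigma),\rho]$. Applying (3.3) at the radius $\max\{\kappa_i(\sigma),h\}\le1$, we get

$$|a_{is}|\le C\,b_{i\sigma}\max\{\kappa_i(\sigma),h\},\qquad s<\sigma. \tag{3.9}$$

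Suppose that $\kappa_i(\sigma)\ge h$, and let $s=\sigma-\ell$ attain the maximum in (3.8). Then $\ell$ is admissible, $s$ is dominant, and

$$b_{i,\sigma-\ell}=b_{i\sigma}\,\kappa_i(\sigma)^\ell. \tag{3.10}$$

We call the passage from $\sigma$ to $\sigma-\ell$ a *descent*.

2) *The invariant.* We construct dominant numbers $\sigma_1,\dots,\sigma_p$, not all equal to the corresponding $r_i$, together with a play. Write $y_i=b_{i\sigma_i}$ and $u=\min_iy_i$. We maintain the conditions

$$u\ge\gamma\rho_*^{g_0},\qquad u/y_i\ge\gamma\rho_*^{g_i},\qquad \text{charge of } i\ \le r_i-\sigma_i\quad(i=1,\dots,p). \tag{3.11}$$

Start from $\sigma_i=r_i$ and make a descent at $i_1$. This is possible because $\kappa_{i_1}(r_{i_1})=\rho_*>h$. If the descent has length $k$, then $u=y_{i_1}=\beta_{i_1}\rho_*^k$.

Put $\ell=k$ if $t_{i_1}$ is interior, and $\ell=k+1$ otherwise. In the first case $\beta_{i_1}=1$, and in the second $\beta_{i_1}\ge\rho_*$. Hence $u\ge\rho_*^\ell$. The first move $(i_1,\ell)$ charges $k$, empties pile $i_1$, and makes every other pile equal to $\ell$. So (3.11) holds.

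3) *The general step.* Suppose that $\sigma_i=0$ and $b_{i0}=\varepsilon$ for some $i$. Then $\varepsilon\ge u\ge\gamma\rho_*^{g_0}\ge\gamma\rho_*^N$, and (3.7) is proved.

Otherwise $a_{i\sigma_i}=y_i\ge u>0$ whenever $\sigma_i<r_i$. By (3.6) and (3.9), there is $j$ with $\sigma_j>0$ such that

$$\max\{\kappa_j(\sigma_j),h\}\ge\gamma\,u/y_j.$$

If $\kappa_j(\sigma_j)<h$, then $h\ge\gamma\rho_*^{g_j}$. The charge of $j$ is less than $r_j$, so $g_j\le M$, and (3.7) is again proved.

In the remaining case make a descent at $j$, of length $\ell$ say. By (3.10) and (3.11), the new value $y_j'$ satisfies

$$y_j\ge y_j'\ge\gamma\,y_j(u/y_j)^\ell\ge\gamma\,u\,\rho_*^{(\ell-1)g_j}.$$

If $y_j'\ge u$, then $u$ does not change, and (3.11) remains true with the same play. If $y_j'<u$, append the move $(j,\ell)$. The new minimum is $y_j'$, so the $j$-th ratio in (3.11) becomes $1$. The number $u$ and all other ratios are multiplied by $y_j'/u\ge\gamma\rho_*^{(\ell-1)g_j}$. This agrees with (3.1), so (3.11) is preserved with a smaller $\gamma$.

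Each descent decreases $\sum_i\sigma_i$. Hence (3.7) is reached after at most $R$ descents, and the final $\gamma$ does not depend on $x,\varepsilon,h$. □

### 3.3 Sharpness and other properties of the exponents

**Theorem 3.6.** *Let distinct points $t_1,\dots,t_p\in T$ and positive integers $r_1,\dots,r_p$ be given, with $r_i$ even for interior $t_i$. There are two linear problems with $P=\mathbb R^n$, with data polynomial in $t$ on each interval of $T$, and with exactly these immobile indices and multiplicities. In both, $0\in X\subset\{x_1\le0\}$. Moreover:*

*a) in the first, for all small $\varepsilon>0$, some $(\varepsilon,0)$-feasible point has $x_1\ge\gamma\varepsilon^{1/N}$;*

*b) in the second, for all small $h>0$, some point with $x_1\ge\gamma h^{1/M}$ satisfies $f(x,t)\le0$ for every $t\in T$ at distance at least $h/2$ from the immobile indices.*

*These points tend to $0$ with $\varepsilon$ and $h$. Consequently, neither exponent in Theorem 3.5 can be increased.*

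*Proof.* 1) *Construction.* Take a play $(i_1,\ell_1),\dots,(i_n,\ell_n)$ that attains $N$. Deleting a move that adds nothing neither decreases a pile nor increases a charge. So we may assume that each move adds a positive amount. Then $\ell_j\ge2$ and $i_j\ne i_{j-1}$.

Put $\hat r_i=r_i$, except that $\hat r_{i_1}=r_{i_1}+1$ if $t_{i_1}$ is an end point. Let

$$\sigma_j=\hat r_{i_j}-\sum_{k<j,\ i_k=i_j}\ell_k.$$

The bound on the charges gives $\sigma_j\ge\ell_j$. With the convention $x_{n+1}=0$, define

$$Q_i(x,\tau)=\sum_{j:\ i_j=i}\big(-x_j\tau^{\sigma_j-1}+x_{j+1}\tau^{\sigma_j-\ell_j}\big). \tag{3.12}$$

Hermite interpolation gives a polynomial $H(x,t)$, linear in $x$, that agrees with $Q_i$ at each $t_i$ up to $O(\tau^{\hat r_i})$. Let $w_0=K\prod_i|t-t_i|^{\hat r_i}$, with $K$ so large that $w_0\ge2\tau^{\hat r_i}$ on each $U_i$. This function is a polynomial on each interval of $T$. Set $\varphi=w_0+H$. For small $\|x\|$,

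$$\varphi\ge\tau^{\hat r_i}+Q_i\ \text{ on }U_i,\qquad \varphi>0\ \text{ outside }\textstyle\bigcup_iU_i. \tag{3.13}$$

2) *The feasible set.* Clearly $0\in X$. Let $x\in X$, and suppose that $x_k=0$ for all $k>j$. At $t_{i_j}$ the lowest remaining Taylor coefficient is $-x_j$. Hence $x_j\le0$, with equality if that index is interior. If $j\ge2$, the lowest remaining coefficient at $t_{i_{j-1}}$ is $x_j$, so $x_j\ge0$.

By downward induction, $x_2=\dots=x_n=0$ and $x_1\le0$. If $t_{i_1}$ is interior, then $X=\{0\}$. If it is an end point, then (3.13) shows that $(x_1,0,\dots,0)$ is feasible for small negative $x_1$, and its slack vanishes at $t_{i_1}$ to order exactly $r_{i_1}$. In both cases the immobile indices and multiplicities are the prescribed ones.

3) *Almost feasible points.* For small $\delta>0$ define

$$\xi_1=\delta,\qquad \kappa_j=2\xi_j/y_j,\qquad \xi_{j+1}=y_j\kappa_j^{\ell_j}.$$

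Here $y_j=\xi_{k+1}$ if $k$ is the latest earlier move at $i_j$, and $y_j=1$ if there is none.

Let $g$ denote the piles just before move $j$. By (3.1), (3.2) and induction, $\xi_j$ is a positive constant times $\delta^{g_0}$, and $\kappa_j$ is a positive constant times $\delta^{g_{i_j}}$. In particular, $\xi_{n+1}$ is a constant times $\delta^N$. On $U_{i_j}$,

$$\xi_j|\tau|^{\sigma_j-1}\le\begin{cases}\tfrac12y_j\tau^{\sigma_j},&|\tau|\ge\kappa_j,\\[2pt] \tfrac12\xi_{j+1}\tau^{\sigma_j-\ell_j},&|\tau|\le\kappa_j.\end{cases} \tag{3.14}$$

Put $\xi=(\xi_1,\dots,\xi_n)$. Apart from the term with $\xi_{n+1}$, each right side of (3.14) is half of a nonnegative term of $\tau^{\hat r_i}+Q_i(\xi,\tau)$, where $i=i_j$. Each such term is used at most twice. Therefore (3.13) gives $\varphi(\xi,\cdot)\ge-\xi_{n+1}$ on $T$. Choosing $\delta$ so that $\xi_{n+1}=\varepsilon$ proves a).

4) *Grids.* Take a play of $n-1\ge0$ moves, each adding a positive amount, after which some pile $i_n$ holds $M$ and has charge less than $r_{i_n}$. Then $i_n\ne i_{n-1}$ if $n\ge2$.

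Repeat the construction, with the single term $-x_n\tau^{\sigma_n-1}$ for $j=n$ in (3.12). Step 2) is unchanged. By (3.14), $\varphi(\xi,t)\ge0$ unless $|t-t_{i_n}|<\kappa_n$. Here $\kappa_n$ is a constant times $\delta^M$. Choosing $\delta$ so that $\kappa_n=h/2$ proves b). □

For $p\ge2$, let $\lambda_p\in[3,4)$ be the solution of $\sum_{k=1}^{p-1}\lambda^{-k}=1/3$. Thus $\lambda_2=3$ and $\lambda_3=(3+\sqrt{21})/2$.

**Proposition 3.7.** *If $p=1$, then $M=1$. In this case $N=r_1$ for an interior index and $N=r_1+1$ for an end point.*

*If $p\ge2$ and all immobile indices are interior, then:*

*a) $r_1\cdots r_p\le N\le2^{R/2}$, with equalities if all $r_i\le4$, and $N/R\le M\le N/2$;*

*b) $N\le4\lambda_p^{R/4}$;*

*c) $N\ge\lambda_p^{R/4}$ if all $r_i$ are equal and divisible by $4$.*

*Proof.* If $p=1$, pile $1$ stays empty after the first move. This gives the stated values.

a) The play $(1,r_1),\dots,(p,r_p)$ ends with $g_0=r_1\cdots r_p$. A move multiplies $g_0$ by at most $\ell\le2^{\ell/2}$, which gives the upper bound. The two bounds coincide when all $r_i\le4$.

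Each move adds at most $(\ell-1)M$, so $N\le RM$. A play attaining $M$ at pile $i$ can be extended by $(i,2)$, so $N\ge g_0+g_i\ge2M$.

b) Let $g_{(1)}\ge\dots\ge g_{(p)}$ be the piles $1,\dots,p$ in decreasing order. With $\lambda=\lambda_p$, put

$$\Psi(g)=\sum_{k=1}^p\lambda^{-k}g_{(k)}.$$

We claim that, if some pile is empty, a move $(i,\ell)$ multiplies $\Psi$ by at most $\lambda^{\ell/4}$. The move is linear and $\Psi$ is sublinear. Also, $g$ is a nonnegative combination of indicator vectors of nested sets, and $\Psi$ is additive on this decomposition. So it is enough to treat the indicator vector of $k$ piles, $1\le k\le p-1$.

For this vector $\Psi=S:=\lambda^{-1}+\dots+\lambda^{-k}\in[1/\lambda,1/3]$. A move at an empty pile changes nothing. A move at a nonempty pile gives the value $\lambda S+(\ell-4)/3$. For $\ell=2$ its ratio to $S$ is at most $\lambda-2\le\lambda^{1/2}$. For even $\ell\ge4$ the ratio is at most $\lambda(\ell-1)/3\le\lambda^{\ell/4}$, because $\ell-1\le3^{\ell/4}$. The claim follows.

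After the first move, $\Psi=\ell/3\le\frac49\lambda^{\ell/4}$. Hence $\Psi\le\frac49\lambda^{s/4}$ after moves of total charge $s$. A move that adds $\Delta$ leaves $\Psi\ge\Delta/3$, so $\Delta\le\frac43\lambda^{s/4}$. The successive values of $s$ are distinct even numbers not exceeding $R$. Thus

$$N\le1+\tfrac43\lambda^{R/4}\big(1-3^{-1/2}\big)^{-1}\le4\lambda^{R/4}.$$

c) Play $(1,4),\dots,(p,4)$ cyclically. By (3.2), each move empties a largest pile. The ordered piles become

$$g_{(2)}+3g_{(1)},\ \dots,\ g_{(p)}+3g_{(1)},\ 0,$$

so $\Psi$ is multiplied by exactly $\lambda$. After $j=R/4$ moves, $\Psi=\frac43\lambda^{j-1}$, and $g_0\ge g_{(1)}\ge3\Psi\ge\lambda^j$. □

### 3.4 An example

Let $T$ consist of two copies of $[-1,1]$, carrying the constraints

$$\tau^8-x_1\tau^7+x_2\tau^4-x_3\tau^3\ge0,\qquad \tau^2-x_2\tau+x_3\ge0.$$

The first constraint forces $x_3=0$. The second then forces $x_2=0$, and the first then forces $x_1=0$. So $X=\{0\}$, and there are two interior immobile indices with multiplicities $8$ and $2$.

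The useful moves of a play alternate between the two piles, and pile $2$ can be used only once. Two moves give at most $16$. The play $(1,a),(2,2),(1,b)$ gives $a(b+1)$, where $a,b$ are even and $a+b\le8$. Hence $N=20$.

*Table 1: An optimal play.*

| Move | $g_0$ | $g_1$ | $g_2$ |
|---|---|---|---|
| start | 1 | 1 | 1 |
| $(1,4)$ | 4 | 0 | 4 |
| $(2,2)$ | 8 | 4 | 0 |
| $(1,4)$ | 20 | 0 | 12 |

Take $x=(\delta,\delta^4,\delta^8)$ with $\delta>0$. The second constraint holds. Since $\tau^4-a\tau^3\ge-27a^4/256$, the left side of the first satisfies

$$\tau^4\big(\tau^4-\delta\tau^3+\tfrac12\delta^4\big)+\tfrac12\delta^4\big(\tau^4-2\delta^4\tau^3\big)\ge-\delta^{20}.$$

But $\operatorname{dist}(x,X)\ge\delta$. By Theorem 3.5, the exact exponent of this system is $1/20$, although the product of its multiplicities is $16$.

## 4 Use of the error bound in a study of SIP problems

### 4.1 Optimal solutions and the discretized problem

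Let problem (2.1) be linear, with optimal value $v$ and nonempty optimal set $X^*$. Replacing $P$ by $P^*=\{x\in P:c(x)\le v\}$ turns $X^*$ into a feasible set of the same type.

Its immobile indices are the indices active at every optimal solution. We call them *contact indices*. They typically exist even when the Slater condition holds. Let $N^*$ and $M^*$ be the numbers that Definition 3.1 assigns to them.

**Theorem 4.1.** *Suppose that the slack of some optimal solution of the linear problem (2.1) has no zero of infinite order. For every bounded set $B$ there are $C,\gamma>0$ such that:*

*a) $c(x)-v\ge\gamma\operatorname{dist}(x,X^*)^{N^*}$ for all $x\in X\cap B$;*

*b) $\operatorname{dist}(x,X^*)\le Ch^{1/M^*}$ whenever $x\in B$ solves the problem in which $T$ is replaced by an $h$-net.*

*For every collection of contact indices and multiplicities, both exponents are the best possible, even among problems satisfying the Slater condition.*

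*Proof.* a) Put $\eta=c(x)-v$. By Hoffman's lemma, there is a point of $P^*$ within $C\eta$ of $x$. This point is $(C\eta,0)$-feasible. Theorem 3.5, applied with $P^*$, gives $\operatorname{dist}(x,X^*)\le C\eta^{1/N^*}$.

b) The discretized problem is a relaxation, so $c(x)\le v$. Thus $x\in P^*$ is $(0,h)$-feasible, and Theorem 3.5 applies.

For sharpness, take $f$ from Theorem 3.6 and consider

$$z\longrightarrow\min,\qquad\text{s.t. } z\ge0,\quad f(x,t)\le z\ \ \forall t\in T.$$

This problem satisfies the Slater condition, and its optimal set is $X\times\{0\}$. The points of Theorem 3.6 a), with $z=\varepsilon$, show that $N^*$ cannot be decreased. The points of Theorem 3.6 b), with $z=0$, solve the discretized problem on every $h$-net that stays at distance at least $h/2$ from the contact indices. So $M^*$ cannot be decreased. □

With two copies of an interval, part a) applies to best uniform approximation of a smooth function from any finite-dimensional space of smooth functions. If the best approximation is unique and its contact points have finite order, it is strongly unique of order $N^*$ on bounded sets. No Haar condition is needed. See (Kroó and Pinkus, 2010) for this notion.

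### 4.2 Convex polynomial constraints

For nonlinear constraints, the exponent also depends on the degree in $x$. The proof below combines the lemmas of Section 3 with a facial reduction in the manner of (Wang and Pang, 1994) and (Sturm, 2000). The concavity of the leading Taylor coefficients is the observation behind Proposition 3.7 of (Kostyukova et al., 2008).

**Theorem 4.2.** *Let Assumption 1 hold, let $P=\mathbb R^n$, and let all immobile indices be interior. Suppose that each $f(\cdot,t)$ is a convex polynomial of degree at most $d$, where $d\ge2$ is even. Put $m=R/2$. Then the $(\varepsilon,0)$-feasible points of any bounded set satisfy*

$$\operatorname{dist}(x,X)\le C\varepsilon^{1/d^m}.$$

*For each such $d$ and each collection of even multiplicities, the exponent is the best possible in this class.*

*Proof.* 1) Let $\psi\ge0$ be a convex polynomial of degree at most $d$ on an affine space, with nonempty zero set $Z$. This set is convex, and a polynomial that vanishes on a segment vanishes on its line. Hence $Z$ is affine. On bounded sets,

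$$\operatorname{dist}(x,Z)^d\le C\psi(x). \tag{4.1}$$

Indeed, write $x=z+se$, where $z$ is the projection of $x$ on $Z$, $s>0$ and $\|e\|=1$. The polynomial $\chi(u)=\psi(z+ue)$ is nonnegative and nondecreasing for $u\ge0$. By compactness, $\chi(1)\ge\gamma$. For $s\le1$, equivalence of norms on polynomials gives $\chi(1)\le Cs^{-d}\max_{[0,s]}\chi=Cs^{-d}\chi(s)$. For $s\ge1$ we have $\chi(s)\ge\gamma$. This proves (4.1).

2) We construct affine spaces $L\supset X$ and even numbers $\sigma_i\le r_i$ such that $a_{is}=0$ on $L$ for $s<\sigma_i$. Start with $L=\mathbb R^n$ and all $\sigma_i=0$.

Suppose that some $\sigma_i<r_i$. On $L$, the functions $a_{i\sigma_i}=\lim_{\tau\to0}\varphi/\tau^{\sigma_i}$ are concave. By Lemma 3.4 and the Fan–Glicksberg–Hoffman theorem, there are a nonempty $I\subset\{i:\sigma_i<r_i\}$ and weights $\mu_i>0$ such that

$$\psi=-\sum_{i\in I}\mu_ia_{i\sigma_i}\ge0\quad\text{on }L.$$

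The zero set $Z\subset L$ of $\psi$ is affine and contains $X$. On $Z$, the concave functions $a_{i\sigma_i}$, $i\in I$, have a vanishing positive combination, so they are affine. Let $Z'\subset Z$ be their common zero set.

On $Z'$, the two one-sided limits of $\varphi/\tau^{\sigma_i+1}$ show that $a_{i,\sigma_i+1}$, $i\in I$, is both concave and convex. The common zero set $L'\subset Z'$ of these functions is therefore affine, and it contains $X$. Replace $L$ by $L'$, and $\sigma_i$ by $\sigma_i+2$ for $i\in I$. After at most $m$ steps, all $\sigma_i=r_i$.

3) We may assume $0<\varepsilon\le h_0$ and use Section 3.2 with $h=\varepsilon$. We show that after $k$ steps, with $\eta=\varepsilon^{1/d^k}$,

$$\operatorname{dist}(x,L)\le C\eta,\qquad b_{is}\le C\eta^{\sigma_i-s}\quad(s<\sigma_i\text{ even}). \tag{4.2}$$

This is clear for $k=0$. Assume (4.2), and let $i\in I$. Add the inequalities $\varphi\ge-\varepsilon$ at $\tau=\pm\tau_0\sqrt\eta$ and divide by $\tau^{\sigma_i}$. Using (4.2) and $\varepsilon\le\eta$, we obtain $a_{i\sigma_i}(x)\ge-C\eta$.

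At the projection of $x$ on $L$ we therefore have $0\le\psi\le C\eta$. It follows that $|a_{i\sigma_i}(x)|\le C\eta$ for $i\in I$. By (4.1), it also follows that $\operatorname{dist}(x,Z)\le C\eta^{1/d}$.

Lemma 3.1 with $\sigma=\sigma_i+2$ and $\rho=\sqrt\eta$ gives $|a_{i,\sigma_i+1}(x)|\le C\sqrt\eta$. Hoffman's lemma, applied first in $Z$ and then in $Z'$, now yields $\operatorname{dist}(x,L')\le C\eta^{1/d}$.

Put $\eta'=\eta^{1/d}$. For $i\in I$ we have $b_{i\sigma_i}\le C\eta\le C(\eta')^2$. Also $\eta^j\le(\eta')^{j+2}$ for $j\ge2$. This proves (4.2) for $k+1$.

At the last step, (4.2) bounds both $\rho_*$ and $\operatorname{dist}(x,L)$ by $C\varepsilon^{1/d^m}$. Lemma 3.3 gives the estimate.

4) For sharpness, let the list $s_1,\dots,s_m$ contain each $t_i$ exactly $r_i/2$ times. Put $w_k(t)=\prod_{j\le k}(t-s_j)^2$, with $w_0=1$. With $x_0=0$, define

$$\varphi(x,t)=w_m(t)+\sum_{k=1}^m(x_{k-1}-x_k^d)\,w_{k-1}(t).$$

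This function is concave in $x$. Let $x$ be feasible, with $x_1=\dots=x_{k-1}=0$. Dividing by $w_{k-1}$ and letting $t\to s_k$ gives $x_k=0$. So $X=\{0\}$, and the multiplicities are the prescribed ones. The point with $x_k=\varepsilon^{1/d^k}$ has slack $w_m-\varepsilon$, and its distance from $X$ is at least $\varepsilon^{1/d^m}$. □

## 5 Discussion

For linear problems with a one-dimensional index set, finite immobility orders determine the worst-case exponents of the error bound and of discretization. The orders of the optimal set do the same for the growth of the objective and for discretized solutions. Neither a CQ nor the number of variables enters the exponents.

The distribution of the orders among the indices matters. With a single immobile index, the grid error is $O(h)$ however large the order is. With two interior indices of large equal orders, the exponent can be exponentially small. For convex polynomial constraints with interior immobile indices, only the sum of the multiplicities and the degree matter. Since the degree is arbitrary, no exponent depending on the orders alone can hold for all smooth convex problems.

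The results concern bounded sets, and the constants depend on the data. The exponents are sharp for the class of problems with given orders, so an individual problem may admit better ones. Index sets of higher dimension are not covered, because the proof of Theorem 3.5 follows the edges of one-variable Newton polygons. Describing such systems by orders of magnitude is classical, and it was connected with games for semidefinite systems in (Allamigeon, Gaubert and Skomra, 2018). Finding the counterpart of Definition 3.1 for several index variables remains open.
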